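# ON CONTINUOUS CONVERGENCE AND EPI-CONVERGENCE UNDER RANDOM MEASURES WITH GIVEN MEANS

Claude

*Autonomous unpublished manuscript*

## Exact Bounds and Criteria

We consider integrals of real-valued Borel integrands on Polish spaces with respect to random probability measures. For a given mean measure near the true distribution, we determine the largest probability with which a weakly accurate random measure can produce too small an optimal value. This gives criteria for lower semicontinuous approximation almost surely, in probability, and with a rate. They are sufficient, and they are necessary if the approximation is to hold for all weakly consistent sequences with the same means. Neither semicontinuity nor integrability is assumed, and the Portmanteau-type theorem of Vogel and Lachout follows by truncation. For integrands that are integrable with respect to the means, the upper half of epi-convergence is characterized in the same sense. An application to bounded integrands of Sobolev type on a cube shows that the Sobolev exponent governs almost sure convergence.

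*Keywords:* continuous convergence, epi-convergence, random measures, stochastic programming, discontinuous integrands

*AMS Subject Classification:* 90C15, 90C31, 60B10, 60G57

## 1. INTRODUCTION

Stability theorems in stochastic programming usually assume that the approximate objective and constraint functions converge continuously or epi-converge. For expectation functions, Vogel and Lachout [20] verify this in two ways. Their direct approach, Theorem 3.1, extends a result of Artstein and Wets [2]. It needs only weak convergence of the measures, but requires semicontinuous behavior of the integrands in the random parameter. Their pointwise approach, Theorem 3.2, requires semicontinuity in the decision variable and a separate limit theorem for local infima of the integrands.

The direct approach is a Fatou lemma for varying measures, cf. [19, 7]. The most general parametric version known to us is due to Feinberg, Kasyanov and Royset [8], who admit metric spaces and extended real values. Their Theorems 3.3 and 3.7 still rest on a joint lower limit condition, on uniform integrability and, for the upper half of epi-convergence, on a deterministic recovery sequence. These conditions are sufficient only. Characterizations are known for uniform convergence over a fixed bounded class, along all weakly convergent sequences [3] or for all distributions simultaneously [11]. Consistency for unbiased randomized integration rules is studied in [12] for a single integrand, and in [17] for optimization problems.

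The present paper keeps weak convergence and uses one further datum, the mean of the approximating measure. A deterministic measure is its own mean. For Monte Carlo samples, Latin hypercubes, randomly shifted lattices and stationary observations, the mean is the true distribution. Given the means, we replace the semicontinuity and equiintegrability assumptions by a single condition that cannot be weakened (Theorem 3.2). It comes from an exact formula for the worst-case probability of an error (Theorem 3.1). Necessity always refers to the class of all weakly consistent sequences with the given means; for one particular sequence the criteria are only sufficient.

The proof combines two dualities. One is that between moduli and plans [1, 13], which is related to Kellerer's duality for marginal problems [15]. The other is the Lagrange duality of distributionally robust optimization [4, 9].

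Section 2 establishes the form of the first duality that we need. Section 3 contains the main results and the comparison with [20] and [8]. Section 4 evaluates the bound for integrands of Sobolev type, and Section 5 applies the outcome to probabilistic constraints.

We now fix the setting. Let $X$ and $S$ be Polish spaces, and let $\rho\le1$ be a compatible metric on $S$. We write $Q(h)=\int h\,dQ$, with $\infty-\infty=+\infty$, and $[z]$ for the unit mass at $z$. The distance

$$d(Q,Q')=\sup\{Q(g)-Q'(g):\operatorname{Lip}g\le1\}$$

metrizes weak convergence of probability measures, and empirical measures of i.i.d. samples converge a.s. in $d$ [5, Theorems 11.3.3 and 11.4.1]. The *mean* of a random probability measure $P$ is the measure $A\mapsto\mathrm E\,P(A)$.

Let $P_0$ be a probability measure on $S$. Given Borel functions $\varphi_n:X\times S\to\mathbb R$ and random probability measures $P_n$, we put

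$$f_n(x)=P_n(\varphi_n(x,\cdot)),\qquad n\in\mathbb N.$$

The limit $f_0:X\to\overline{\mathbb R}$ is deterministic; typically $f_0(x)=P_0(\varphi_0(x,\cdot))$. Probability spaces are complete. For Borel $U\subset X$ the sets $\{Q:\inf_{x\in U}Q(\varphi_n(x,\cdot))<c\}$ are analytic, so the events below are measurable.

## 2. A DUALITY LEMMA FOR DISCRETE MEASURES

We shall use three classical theorems.

**(T1)** (Choquet; [14, Theorem 30.13].) Let $M$ be a finite nonnegative monotone function on the subsets of a Polish space. Suppose that $M$ is continuous along increasing sequences, and that $M(K)=\inf\{M(O):O\supset K\text{ open}\}$ for compact $K$. Then $M(R)=\sup\{M(K):K\subset R\text{ compact}\}$ for analytic $R$.

**(T2)** (Komlós [16].) A sequence bounded in $L^1$ has a subsequence whose arithmetic means converge almost everywhere.

**(T3)** (Fan [6].) Let $K$ be a compact convex subset of a Hausdorff topological vector space, and let $C$ be a convex set. If $F:K\times C\to\mathbb R$ is affine and continuous in the first variable and convex in the second, then $\max_K\inf_CF=\inf_C\max_KF$.

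Let $Y$ be the disjoint union over $r\in\mathbb N$ of the spaces $\{(\alpha,z)\in(0,1]^r\times S^r:\sum\alpha_i=1\}$. It is Polish. For $y=(\alpha,z)$ put $Q_y=\sum\alpha_i[z_i]$.

**Definition 2.1.** Let $\mu$ be a probability measure on $S$ and $R\subset Y$. A Borel function $w:S\to[0,\infty]$ is *admissible* for $R$ if $Q_y(w)\ge1$ for all $y\in R$. The *modulus* $M(R)$ is the infimum of $\mu(w)$ over all admissible $w$.

**Lemma 2.1.** Let $R\subset Y$ be analytic and $0<\theta<M(R)$. Then there is a measure $\Lambda$ of total mass $\theta$ on a compact subset of $R$ such that $\int Q_y\,d\Lambda(y)\le\mu$.

The corresponding duality for $L^p$-moduli, $p>1$, is proved in [1], and we follow the same plan. For $p=1$ it holds on compact families, but the modulus is not a capacity on the space of all measures [13]. Finite supports remove this obstacle.

*Proof.* We check the assumptions of (T1). Clearly $M$ is monotone and $M\le1$.

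Let $R_j\uparrow R'$. Take $w_j$ admissible for $R_j$ with $\mu(w_j)\le M(R_j)+1/j$. By (T2), the arithmetic means $\bar w_j$ of a subsequence converge $\mu$-a.e. Put $w=\limsup_j\bar w_j$ at every point. Fatou's lemma gives $\mu(w)\le\lim_jM(R_j)$. For $y\in R'$, since $Q_y$ has finite support,

$$Q_y(w)\ge\limsup_jQ_y(\bar w_j)\ge1.$$

Hence $M(R')=\lim_jM(R_j)$.

Next let $w$ be integrable and admissible for a set $K$, and let $\eta>0$. By outer regularity of $\mu$ there is a lower semicontinuous $w'\ge w$ with $\mu(w')\le\mu(w)+\eta$. The set $\{y:Q_y(w')+\eta>1\}$ is open, contains $K$, and has modulus at most $\mu(w)+2\eta$.

Thus (T1) provides a compact $K\subset R$ with $M(K)>\theta$. By homogeneity, every bounded continuous $w\ge0$ satisfies $\mu(w)\ge\theta\min_KQ_y(w)$. Apply (T3) to

$$F(\Gamma,w)=\mu(w)-\theta\int Q_y(w)\,d\Gamma(y),$$

where $\Gamma$ ranges over the probability measures on $K$. We obtain a $\Gamma$ with $F(\Gamma,w)\ge0$ for all such $w$. Take $\Lambda=\theta\Gamma$. □

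## 3. EXPECTATIONS WITH RESPECT TO RANDOM MEASURES WITH GIVEN MEANS

We first recall the result to be improved. Theorem 3.1 of [20] concerns deterministic $P_n$, Euclidean spaces and $f_0(x_0)=P_0(\varphi_0(x_0,\cdot))$. It assumes $\varphi_n=\psi_n+\xi_n$ and, for every sequence $x_n\to x_0$, the following.

**(V1)** $P_n\to P_0$ weakly.

**(V2)** For $P_0$-almost every $z$, the inequality $\liminf_n\psi_n(x_n,z_n)\ge\varphi_0(x_0,z)$ holds whenever $z_n\to z$.

**(V3)** Each $\varphi_n(x_n,\cdot)$, $n\ge0$, is $P_n$-integrable, and $\lim_{\Delta\to\infty}\inf_n\int_{\{\psi_n(x_n,\cdot)<-\Delta\}}\psi_n(x_n,\cdot)\,dP_n=0$.

**(V4)** The numbers $P_n(\xi_n(x_n,\cdot))$ are bounded below and have a nonnegative lower limit.

Its conclusion is $\liminf_nf_n(x_n)\ge f_0(x_0)$. The following notion will take the place of (V2)–(V4).

**Definition 3.1.** Let $\varphi:X\times S\to\mathbb R$ be Borel, $U\subset X$ a nonempty Borel set, $c\in\mathbb R$ and $\delta>0$. A Borel function $w:S\to[0,\infty]$ is called

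i) a *lower corrector* if to every $x\in U$ there are $\lambda\ge0$ and a Lipschitz function $g$ with

$$\varphi(x,\cdot)\ge g+\lambda(1-w)\ \text{ on }\{w<\infty\},\qquad P_0(g)-\delta\operatorname{Lip}g\ge c;\tag{3.1}$$

ii) an *upper corrector* if there are a convex combination $h$ of finitely many functions $\varphi(x,\cdot)$, $x\in U$, a number $\lambda\ge0$ and a Lipschitz function $g$ with

$$h\le g+\lambda(w-1)\ \text{ on }\{w<\infty\},\qquad P_0(g)+\delta\operatorname{Lip}g<c.\tag{3.2}$$

For a probability measure $\bar P$ we put

$$\kappa^-(U,c,\delta)=\min\{1,\inf\bar P(w)\},$$

the infimum being over all lower correctors. The number $\kappa^+(U,c,\delta)$ is defined likewise with upper correctors.

Both numbers are nondecreasing in $\delta$, and $\kappa^-$ is nondecreasing in $U$. Correctors are often found as follows. Let $e\ge0$ be Borel and $\eta>0$. If for every $x\in U$ some Lipschitz $g$ satisfies $\varphi(x,\cdot)\ge g-e$ and $P_0(g)-\delta\operatorname{Lip}g\ge c+\eta$, then

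$$\kappa^-(U,c,\delta)\le\bar P(e)/\eta.\tag{3.3}$$

Indeed, (3.1) holds with $g-\eta$, $\lambda=\eta$ and $w=e/\eta$.

**Theorem 3.1.** Let $d(\bar P,P_0)<\delta$ and $v(Q)=\inf_{x\in U}Q(\varphi(x,\cdot))$. Let $P$ range over all random probability measures with mean $\bar P$.

(i) We have
$$\sup_P\ \Pr\{v(P)<c,\ d(P,P_0)<\delta\}=\kappa^-(U,c,\delta).$$

(ii) If $\varphi(x,\cdot)$ is $\bar P$-integrable for every $x\in U$, then
$$\sup_P\ \Pr\{v(P)\ge c,\ d(P,P_0)\le\delta\}=\kappa^+(U,c,\delta).$$

(iii) In either case, at least one third of the supremum is achieved by a $P$ that satisfies $d(P,P_0)\le3\delta$ surely.

The inequalities "$\le$" in (i) and (ii) do not require $d(\bar P,P_0)<\delta$.

*Proof. Step 1: upper bounds.* Let $w$ be a lower corrector. If $d(P,P_0)\le\delta$ and $P(w)\le1$, then (3.1) gives

$$P(\varphi(x,\cdot))\ge P(g)\ge P_0(g)-\delta\operatorname{Lip}g\ge c\qquad\text{for all }x\in U.$$

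So the probability in (i) is at most $\Pr\{P(w)>1\}\le\bar P(w)$. In (ii), the finitely many functions that form $h$ are a.s. $P$-integrable. Under the same two conditions, (3.2) then gives $v(P)\le P(h)\le P(g)<c$, and the bound follows in the same way.

*Step 2: mixing.* Call a measure $Q$ *bad* if it satisfies the two inequalities in the event under consideration. Steps 3 and 4 will provide, for each $0<\theta<\kappa^\pm$, a measure $\Lambda$ of mass $\theta$ that is concentrated on bad measures and satisfies $\int Q\,d\Lambda\le\bar P$. Put

$$Q^*=\frac{\bar P-\int Q\,d\Lambda}{1-\theta}.$$

A random measure with law $\Lambda+(1-\theta)[Q^*]$ has mean $\bar P$ and is bad with probability at least $\theta$. This gives (i) and (ii).

For (iii), take $P=\bar P$ if $\kappa^\pm=0$, and $\theta=\kappa^\pm/3$ otherwise. The identity

$$(1-\theta)(Q^*-P_0)=\bar P-P_0-\int(Q-P_0)\,d\Lambda$$

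shows that $d(Q^*,P_0)\le\delta(1+\theta)/(1-\theta)\le3\delta$.

*Step 3: construction in case (i).* The set $R=\{y\in Y:Q_y\text{ is bad}\}$ is analytic. By Lemma 2.1 with $\mu=\bar P$, it suffices to prove $\kappa^-\le M(R)$. For this we show that every $w$ that is admissible for $R$ and has $\bar P(w)<1$ is a lower corrector.

Fix $x\in U$ and write $h=\varphi(x,\cdot)$. Let $\mathcal C$ be the convex set of finitely supported probability measures on $S_w=\{w<\infty\}$. The functions

$$F_0(Q)=Q(h)-c,\qquad F_1(Q)=Q(w)-1,\qquad F_2(Q)=d(Q,P_0)-\delta$$

are finite and convex on $\mathcal C$. By admissibility they are never all negative. Hence the open convex set

$$\{u\in\mathbb R^3:\text{ there is }Q\in\mathcal C\text{ with }u_i>F_i(Q),\ i=0,1,2\}$$

misses the origin. Separation gives nonnegative numbers $\beta_0,\beta_1,\beta_2$, not all zero, with $\sum\beta_iF_i\ge0$ on $\mathcal C$.

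Almost surely, the empirical measure of a sufficiently large i.i.d. sample from $\bar P$ belongs to $\mathcal C$ and makes $F_1$ and $F_2$ negative. Therefore $\beta_0>0$. With $\lambda=\beta_1/\beta_0$, $L=\beta_2/\beta_0$ and $H=h+\lambda(w-1)$ we obtain

$$Q(H)+L\,d(Q,P_0)\ge c+L\delta\qquad\text{for all }Q\in\mathcal C.\tag{3.4}$$

Unit masses show that $H\ge c-L$ on $S_w$. Consequently

$$g(z)=\inf_{z'\in S_w}\{H(z')+L\rho(z,z')\}$$

is finite and $L$-Lipschitz, and $g\le H$ on $S_w$. This is the first part of (3.1).

Given $\eta>0$, choose $Q_0=\sum\alpha_i[z_i]$ with $d(Q_0,P_0)\le\eta$. Choose $z_i'\in S_w$ that attain the infimum defining $g(z_i)$ up to $\eta$. For $Q=\sum\alpha_i[z_i']$, inequality (3.4) yields

$$c+L\delta\le\sum_i\alpha_i\big(H(z_i')+L\rho(z_i,z_i')\big)+L\eta\le Q_0(g)+\eta+L\eta\le P_0(g)+\eta+2L\eta.$$

Letting $\eta\to0$ gives the second part of (3.1).

*Step 4: construction in case (ii).* Let $0<\theta<\kappa^+$. The set

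$$K=\{q\in L^\infty(\bar P):0\le q\le1/\theta,\ \bar P(q)=1\}$$

is convex and weak* compact. If $q\bar P$ is bad for some $q\in K$, we take $\Lambda=\theta[q\bar P]$. Suppose that there is no such $q$.

For convex combinations $h$ as in (3.2) and Lipschitz functions $g$, put

$$F(q;h,g)=\bar P(q(h-g))+P_0(g)+\delta\operatorname{Lip}g.$$

The infimum over $(h,g)$ equals $v(q\bar P)$ if $d(q\bar P,P_0)\le\delta$, and $-\infty$ otherwise. It is thus smaller than $c$ for every $q\in K$. By (T3), some pair $(h,g)$ satisfies $F(q;h,g)<c$ for all $q\in K$.

We now use the usual representation of the conditional value-at-risk, cf. [18]. Put $H=h-g$ and choose $t$ with $\bar P\{H>t\}\le\theta\le\bar P\{H\ge t\}$. There is $q\in K$ equal to $1/\theta$ on $\{H>t\}$ and to $0$ on $\{H<t\}$. For this $q$,

$$\bar P(qH)=t+\lambda,\qquad\text{where }\lambda=\bar P((H-t)^+)/\theta.$$

Let $w=(H-t)^+/\lambda$ if $\lambda>0$. If $\lambda=0$, let $w=\infty$ on $\{H>t\}$ and $w=0$ elsewhere. Then $\bar P(w)\le\theta$, and (3.2) holds with $g+t+\lambda$ in place of $g$. This contradicts $\theta<\kappa^+$. □

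**Remark 3.1.** The supremum in (i) is unchanged if only empirical measures of finite exchangeable samples with marginal $\bar P$ are admitted. Indeed, draw a conditionally i.i.d. sample from the random measure of Step 2. When that measure is bad and finitely supported, the empirical measure is a.s. bad for all large sample sizes. Fatou's lemma gives the claim.

We turn to sequences. Fix probability measures $\bar P_n$ that converge weakly to $P_0$, and let $\kappa_n^\pm$ refer to $\varphi_n$ and $\bar P_n$. Let $(\zeta_n)$ be a sequence of positive numbers.

**Definition 3.2.** A *scheme* is a sequence $(P_n)$ of random probability measures with means $\bar P_n$. It is *a.s. consistent* if $d(P_n,P_0)\to0$ a.s. It is *$\zeta$-consistent* if $\Pr\{d(P_n,P_0)\ge\delta\}=o(\zeta_n)$ for every $\delta>0$.

The choice $\zeta_n=1$ gives convergence in probability. Since $d(\bar P_n,P_0)\le\mathrm E\,d(P_n,P_0)$, every sequence that converges weakly to $P_0$ in probability is a scheme for its own means.

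**Theorem 3.2.** Let $x_0\in X$, and let $U_j$ be the open ball of radius $1/j$ about $x_0$.

(i) Every a.s. consistent scheme satisfies
$$\sup_j\liminf_n\inf_{U_j}f_n\ge f_0(x_0)\quad\text{a.s.}$$
if and only if to each real $c<f_0(x_0)$ there is $j$ with
$$\sum_n\kappa_n^-(U_j,c,1/j)<\infty.\tag{3.5}$$

(ii) Let $c\in\mathbb R$. Every $\zeta$-consistent scheme satisfies
$$\lim_j\limsup_n\zeta_n^{-1}\Pr\{\inf_{U_j}f_n<c\}=0$$
if and only if
$$\lim_j\limsup_n\zeta_n^{-1}\kappa_n^-(U_j,c,1/j)=0.\tag{3.6}$$

Suppose now that $\varphi_n(x,\cdot)$ is $\bar P_n$-integrable for all $n$ and $x$.

(iii) Every a.s. consistent scheme satisfies
$$\sup_i\limsup_n\inf_{U_i}f_n\le f_0(x_0)\quad\text{a.s.}$$
if and only if to each $i$ and each real $c>f_0(x_0)$ there is $j$ with
$$\sum_n\kappa_n^+(U_i,c,1/j)<\infty.\tag{3.7}$$

(iv) Let $i\in\mathbb N$ and $c\in\mathbb R$. Every $\zeta$-consistent scheme satisfies $\Pr\{\inf_{U_i}f_n\ge c\}=o(\zeta_n)$ if and only if
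$$\lim_j\limsup_n\zeta_n^{-1}\kappa_n^+(U_i,c,1/j)=0.$$

The property in (i) says that, a.s., $\liminf_nf_n(x_n)\ge f_0(x_0)$ for all sequences $x_n\to x_0$. Continuous convergence is therefore characterized by applying (i) to $\varphi_n$ and to $-\varphi_n$.

*Proof.* For (i) and (ii) put $\kappa_{n,j}=\kappa_n^-(U_j,c,1/j)$ and $E_{n,j}=\{\inf_{U_j}f_n<c\}$. Both decrease in $j$. By Theorem 3.1,

$$\Pr\big(E_{n,j}\cap\{d(P_n,P_0)<1/j\}\big)\le\kappa_{n,j}.$$

Sufficiency in (ii) is immediate. In (i) it follows from the Borel–Cantelli lemma, applied for countably many $c$.

Suppose that for some $c<f_0(x_0)$ the series (3.5) diverges for all $j$. Choose $n_1<n_2<\dots$ such that

$$d(\bar P_n,P_0)<1/j\ \text{ for }n\ge n_j,\qquad\sum_{n_j\le n<n_{j+1}}\kappa_{n,j}\ge1.$$

For $n_j\le n<n_{j+1}$, let $P_n$ be given by Theorem 3.1(iii) with the data $(U_j,c,1/j)$. Take these measures independent, and put $P_n=\bar P_n$ for $n<n_1$.

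On the $j$th block $d(P_n,P_0)\le3/j$, so the scheme is a.s. consistent and $\zeta$-consistent. Moreover, $\Pr(E_{n,j})\ge\kappa_{n,j}/3$ there. By the second Borel–Cantelli lemma, infinitely many of these events occur a.s. Hence $\liminf_n\inf_{U_i}f_n\le c$ a.s. for every $i$.

If (3.6) fails, there is $\alpha>0$ with $\limsup_n\kappa_{n,j}/\zeta_n>\alpha$ for all $j$. Repeat the construction with blocks such that the $j$th one contains an $n$ with $\kappa_{n,j}>\alpha\zeta_n$. Then $\limsup_n\Pr(E_{n,i})/\zeta_n\ge\alpha/3$ for every $i$.

For (iii) and (iv), use the same argument with $\kappa_{n,j}=\kappa_n^+(U_i,c,1/j)$ and $E_{n,j}=\{\inf_{U_i}f_n\ge c\}$, where $i$ is fixed. □

The proof of (ii) also works if all $U_j$ equal one Borel set $U$. It then characterizes $\Pr\{\inf_Uf_n<c\}=o(\zeta_n)$, which is the form of rate considered in [20, Theorem 3.2].

**Corollary 3.1.** Let $\varphi_n(x,\cdot)$ be $\bar P_n$-integrable for all $n$ and $x$. Then $f_n$ epi-converges a.s. to $f_0$ on $X$ for every a.s. consistent scheme if and only if the criteria in Theorem 3.2(i) and (iii) hold at every $x_0$.

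*Proof.* Necessity is contained in Theorem 3.2. For sufficiency we need a single null set.

If $c<f_0(x_0)$ is rational, (3.5) gives a member $B\ni x_0$ of a fixed countable base such that, a.s., $\inf_Bf_n\ge c$ for all large $n$. There are only countably many pairs $(B,c)$. Thus the lower inequality holds a.s. at all points simultaneously.

The upper inequality holds a.s. at all first coordinates of a countable dense subset of $\operatorname{epi}f_0$. The upper epi-limit has a closed epigraph, which therefore contains $\operatorname{epi}f_0$. □

We next show that (V2) amounts to a special case in which the corrector vanishes.

**Proposition 3.1.** Let $\psi_n$ be Borel and satisfy (V2) for every sequence $x_n\to x_0$, with $\varphi_0(x_0,\cdot)$ $P_0$-integrable. Let $\Delta\ge0$ and $c<P_0(\varphi_0(x_0,\cdot))$. Then there is $j$ such that, for all $n\ge j$, the function $w=0$ is a lower corrector of $\psi_n^\Delta=\max\{\psi_n,-\Delta\}$ for $(U_j,c,1/j)$.

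*Proof.* For $O$ in a countable base of $S$ put

$$m(O)=\sup_j\inf\{\psi_n^\Delta(x,z):n\ge j,\ x\in U_j,\ z\in O\},$$

and let $\ell(z)=\sup_{O\ni z}m(O)$. We claim that $\ell\ge\varphi_0(x_0,\cdot)$ $P_0$-a.e.

List the pairs $(O,q)$ with $q>m(O)$ rational as $(O_k,q_k)$, each pair occurring infinitely often. (If there are none, $\ell\equiv\infty$.) Choose $n_1<n_2<\dots$, $x_{n_k}\in U_k$ and $z_k'\in O_k$ with $\psi^\Delta_{n_k}(x_{n_k},z_k')<q_k$. Put $x_n=x_0$ for the other $n$.

If $\ell(z)<q$ with $q$ rational, a subsequence of $(z_k')$ with $q_k=q$ converges to $z$. Hence $\liminf_n\psi_n(x_n,z_n)\le q$ for some $z_n\to z$. The claim follows from (V2) for this one sequence $(x_n)$.

Now consider

$$g_i(z)=\inf\{\psi_n^\Delta(x,z')+i\rho(z,z'):n\ge i,\ x\in U_i,\ z'\in S\}.$$

These functions are $i$-Lipschitz, bounded below by $-\Delta$, and increasing in $i$, with $\sup_ig_i\ge\ell$. By monotone convergence, $P_0(g_i)>c$ for some $i$. For large $j$, (3.1) holds with $g=g_i$ and $\lambda=0$. □

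For Borel integrands, Theorem 3.1 of [20] follows. Apply Theorem 3.2(i) to $\psi_n^\Delta$ and the deterministic scheme $P_n=\bar P_n$. Then remove the truncation by (V3) and add the term $\xi_n$ by (V4). Truncating on both sides gives in the same way Theorem 3.3 of [8] for Borel integrands on Polish spaces.

The criteria cover considerably more. In the following examples $X=\mathbb R$, $S=[0,1]$, $x_0=0$ and $f_0(0)=0$. Further, $\bar P_n=P_0$ is Lebesgue measure, and $\{t\}$ denotes the fractional part of $t$.

**Example 3.1.** Let $0<t_n\le1$ and $A_n=\{z:\{nz\}<t_n\}$. Let $I(0)=\emptyset$ and $I(x)=\{z:|z-\sin^2(1/x)|\le|x|\}$ for $x\ne0$. Put $\varphi_n(x,\cdot)=-\chi_{A_n\cup I(x)}$.

Every $z$ is a limit of points $z_n\in A_n$, so the lower limit conditions of [2], [8] and (V2) with $\psi_n=\varphi_n$ fail everywhere. Also $\inf_{x\in U}\varphi_n(x,z)\equiv-1$ for every neighborhood $U$ of $0$, so the pointwise approach gives nothing.

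Let $-1<c<0$ and $j\ge100/c^2$. For $x\in U_j$ put $g(z)=-(1-\sqrt j\operatorname{dist}(z,I(x)))^+$, with $g=0$ for $x=0$. Then $\varphi_n(x,\cdot)\ge g-\chi_{A_n}$ and

$$P_0(g)-j^{-1}\operatorname{Lip}g\ge-5/\sqrt j\ge c/2.$$

On the other hand, consider the *shifted grid* $n^{-1}\sum_{i=0}^{n-1}[(i+V)/n]$ with $V$ uniform on $[0,1)$. It has mean $P_0$, lies within distance $1/n$ of $P_0$, and is carried by $A_n$ with probability $t_n$. By (3.3) and Theorem 3.1,

$$t_n\le\kappa_n^-(U_j,c,1/j)\le2t_n/|c|\qquad(n>j).$$

Thus the lower approximation holds for all consistent schemes a.s. exactly when $\sum t_n<\infty$, and with rate $\zeta$ exactly when $t_n=o(\zeta_n)$.

**Example 3.2.** Lower equiintegrability is not needed either. Let $\varphi_n(x,z)=n|x|h(z)$, where $h$ is integrable, $P_0(h)=3\eta>0$ and $P_0\{h<0\}>0$. The negative parts are not uniformly integrable along $x_n=n^{-1/2}$.

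Given $0<\varepsilon\le1$, choose a Lipschitz $g$ with $P_0(|g-h|)\le\varepsilon\eta$, and put $w=|g-h|/\eta$. Multiplying $h\ge g-\eta+\eta(1-w)$ by $n|x|$ gives (3.1) for all $n$, all $x$, all $c\le0$ and small $\delta$. As $P_0(w)\le\varepsilon$, condition (3.6) holds with $\zeta_n=1$.

**Example 3.3.** Convex combinations cannot be avoided in (3.2). Let $r_n(z)=1$ if $\{nz\}<1/2$, and $r_n(z)=-1$ otherwise. Put $\varphi_n(x,\cdot)=r_n$ for $x\ge0$ and $\varphi_n(x,\cdot)=-r_n$ for $x<0$.

The average of these two functions vanishes, so $\kappa_n^+(U_i,c,\delta)=0$ for $c>0$, and (3.7) holds. Yet there is no deterministic recovery sequence. For the shifted grid and any deterministic $x_n$, we have $f_n(x_n)=1$ with probability $1/2$.

## 4. INTEGRANDS OF SOBOLEV TYPE

Theorem 3.1 also tells how much weak accuracy compensates for a given irregularity of the integrand. Let $S=[0,1]^m$, let $\rho$ be the maximum metric, and let $\mathcal L$ be Lebesgue measure. Fix $0<p<m$ and $a>0$, and put

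$$p^*=\frac{mp}{m-p}.$$

**Definition 4.1.** A Borel function $\varphi:X\times S\to\mathbb R$ belongs to $\mathcal H(p,a)$ if there is a Borel function $D:S\to[0,\infty]$ with the following two properties.

**(H1)** $|\varphi(x,z)-\varphi(x,z')|\le\rho(z,z')(D(z)+D(z'))$ for all $x\in X$ and all $z,z'\in\{D<\infty\}$.

**(H2)** $\mathcal L\{D>t\}\le at^{-p}$ for all $t>0$.

For a single function and $p>1$, condition (H1) with $D\in L^p$ characterizes the Sobolev space $W^{1,p}$ [10]. Since $p<m$, such functions may be discontinuous everywhere. No regularity in $x$ is required.

**Theorem 4.1.**

(i) Let $P_0,\bar P\le b\mathcal L$, and let $\varphi\in\mathcal H(p,a)$ take values in $[0,1]$. For every $\varepsilon\in(0,1]$ there is $C=C(m,p,a,b,\varepsilon)$ such that, for all $\delta>0$ and all $P$ with mean $\bar P$,

$$\Pr\Big\{\sup_x|P(\varphi(x,\cdot))-P_0(\varphi(x,\cdot))|>\varepsilon,\ d(P,P_0)<\delta\Big\}\le C\delta^{p^*}.$$

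(ii) The exponent is sharp. For $P_0=\mathcal L$ and every small $\delta$ there are a $[0,1]$-valued $\varphi\in\mathcal H(p,4^m)$, not depending on $x$, and a $P$ with mean $\mathcal L$, such that $d(P,P_0)<\delta$ surely and

$$\Pr\{P(\varphi)<P_0(\varphi)-1/2\}\ge2^{m-p^*}\delta^{p^*}.$$

The chaining in the proof is adapted from Hajłasz's proof of the embedding theorem [10].

*Proof.* (i) Put $\eta=\varepsilon/(3+b(2m+2))$. By enlarging $C$ we may assume that $\delta$ is small. Partition $S$ into equal cubes of side $s$, where $1/s$ is an integer and $\delta/\eta^2\le s\le2\delta/\eta^2$.

Let $\gamma=(m-p)/2$ and $A=a/(\eta(1-2^{-\gamma}))$. For a number $t$ with $t^p\ge A$, to be fixed below, and for $i\ge0$, put

$$t_i=2^{-i}t,\qquad G_i=\{D\le t_i\},\qquad r_i=s\,(A2^{i\gamma}t_i^{-p})^{1/m}.$$

Call a cube $B$ *good* if $\mathcal L(B\setminus G_i)<r_i^m$ for all $i$. By (H2), the other cubes have total volume at most

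$$\sum_i\frac{at_i^{-p}s^m}{r_i^m}=\frac aA\sum_i2^{-i\gamma}=\eta.$$

The numbers $r_i$ increase to infinity, and $r_0\le s$. Let $I$ be the last index with $r_I\le s$. If $B$ is good and $i\le I$, every subcube of $B$ of side $r_i$ meets $G_i$. Starting from any $z_0\in G_0\cap B$, we can therefore choose $z_i\in G_i\cap B$ with $\rho(z_{i-1},z_i)\le r_i$ for $1\le i\le I$.

By (H1), the $i$th step changes $\varphi(x,\cdot)$ by at most $3r_it_i$. Its values at two points of $G_I\cap B$ differ by at most $2st_I\le4r_{I+1}t_{I+1}$. Since $r_it_i=r_0t\,2^{-i\gamma/m}$, the oscillation of $\varphi(x,\cdot)$ on $G_0\cap B$ is at most

$$6\sum_{i\ge1}r_it_i=C_1s\,t^{1-p/m},$$

where $C_1$ depends only on $m,p,a,\eta$.

Fix $t$ so that this bound equals $\eta$. Then $t^{-p}=(C_1s/\eta)^{p^*}$. For small $\delta$ we indeed have $t^p\ge A$, and $N=S\setminus G_0$ satisfies

$$\mathcal L(N)\le C_2\delta^{p^*}\le\eta.$$

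Put $\tau_B(z)=\min\{1,\rho(z,S\setminus B)/(\eta s)\}$ and, for given $x$,

$$g=\sum_{B\text{ good}}\tau_B\inf_{G_0\cap B}\varphi(x,\cdot).$$

Then $\varphi(x,\cdot)\ge g-\chi_N$. At each point at most one summand is nonzero, so $g$ is their maximum and $\delta\operatorname{Lip}g\le\delta/(\eta s)\le\eta$.

Moreover, $g\ge\varphi(x,\cdot)-\eta$ except on $N$, on the cubes that are not good, and on the layers $\{z\in B:\tau_B(z)<1\}$. These sets have total volume at most $(2m+2)\eta$. Hence

$$P_0(g)-\delta\operatorname{Lip}g\ge P_0(\varphi(x,\cdot))-\varepsilon+\eta.$$

For the integrand $\varphi(x,z)-P_0(\varphi(x,\cdot))$, inequality (3.3) now gives $\kappa^-(X,-\varepsilon,\delta)\le bC_2\delta^{p^*}/\eta$. The same argument applies to $1-\varphi$, and Theorem 3.1 yields the assertion.

(ii) Choose an integer $k$ with $s=1/k<\delta\le2s$, and put $r=s^{m/(m-p)}$. Then $(r/s)^m=r^p=s^{p^*}$. For small $\delta$ we have $4^ms^{p^*}<1/2$, and hence $4r<s$.

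Let $u(z)$ be the distance from $z$ to the set of centers of the $k^m$ cubes of side $s$. Put

$$\varphi=\min\{1,(u/r-1)^+\},\qquad D=r^{-1}\chi_{\{u\le2r\}}.$$

Condition (H1) holds because $\varphi$ is $r^{-1}$-Lipschitz and equals $1$ where $D=0$. As $\mathcal L\{u\le2r\}=4^mr^p$, condition (H2) holds with $a=4^m$, and $P_0(\varphi)>1/2$.

Let $P$ be uniformly distributed on the points $s(i+V)$, $i\in\{0,\dots,k-1\}^m$, where $V$ is uniform on $[0,1)^m$. It has mean $\mathcal L$, and $d(P,P_0)\le s$. With probability $(2r/s)^m=2^ms^{p^*}$ all these points satisfy $u\le r$, and then $P(\varphi)=0$. □

**Corollary 4.1.** Let $P_0,\bar P_n\le b\mathcal L$, and let $\varphi_n\in\mathcal H(p,a)$ take values in $[0,1]$. Let $0<\delta_n\to0$, and suppose that, a.s., $d(P_n,P_0)<\delta_n$ for all large $n$. If

$$\sum_n\delta_n^{p^*}<\infty,\tag{4.1}$$

then $\sup_x|f_n(x)-P_0(\varphi_n(x,\cdot))|\to0$ a.s. If the series diverges, this conclusion fails a.s. for some such integrands and some such scheme, with $a=4^m$ and $\bar P_n=P_0=\mathcal L$.

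*Proof.* Combine Theorem 4.1 with the Borel–Cantelli lemmas, using independent shifts in the second case. □

For $\delta_n$ of order $n^{-1/m}$, the accuracy of a regular grid with about $n$ points, (4.1) holds exactly when $p>m/2$.

## 5. FUNCTIONS REPRESENTING PROBABILITIES

We keep the setting of Section 4 and consider

$$h_n(x)=P_n\{z:\gamma_n(x,z)\le0\},\qquad n\ge0.$$

Several inequalities are covered by taking their maximum. Proposition 4.2 of [20] requires the function in the inequality to be continuous at all points of $\{x_0\}\times S$. For random measures with bounded mean densities and sufficient accuracy, a Sobolev condition is enough.

**Proposition 5.1.** Let the measures be as in Corollary 4.1, and let (4.1) hold. Suppose that $\gamma_n\in\mathcal H(p,a)$ for $n\ge1$. Suppose further that $\gamma_n(x_n,\cdot)\to\gamma_0(x_0,\cdot)$ in $P_0$-measure whenever $x_n\to x_0$. Then, a.s., every sequence $x_n\to x_0$ satisfies

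$$P_0\{\gamma_0(x_0,\cdot)<0\}\le\liminf_nh_n(x_n)\le\limsup_nh_n(x_n)\le h_0(x_0).$$

In particular, $h_n$ converges continuously to $h_0$ at $x_0$ a.s. if $P_0\{\gamma_0(x_0,\cdot)=0\}=0$.

*Proof.* Put $u_k(t)=\min\{1,(-kt)^+\}$. Then

$$u_k(\gamma_n)\le\chi_{\{\gamma_n\le0\}}\le u_k(\gamma_n-1/k).$$

Both bounds take values in $[0,1]$ and belong to $\mathcal H(p,k^pa)$. By Corollary 4.1, outside one null set and for every $k$, their $P_n$-integrals differ from their $P_0$-integrals by amounts that tend to zero uniformly in $x$.

Along $x_n\to x_0$, the $P_0$-integrals converge to those of $u_k(\gamma_0(x_0,\cdot))$ and $u_k(\gamma_0(x_0,\cdot)-1/k)$. Letting $k\to\infty$ completes the proof. □
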